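# The Exact Worst-Case Cost of Unknown Execution Times for Deterministic Scheduling on Big and Small Cores

Claude

*Autonomous unpublished manuscript*

*Abstract*— Chen and Tsay reported that the IPC-driven heuristic takes up to 34% longer than their optimum scheduler on systems of big and small cores. We determine how large this advantage can become, against that heuristic and against every deterministic scheduler that does not know execution times. As in their model, independent processes are available at time zero, migration is free, and each process has a constant scaling factor, here between 1 and $F$. In the worst case over the numbers of cores, the best ratio to the optimum completion time is exactly $4-2/\sqrt F$. Round robin attains it without reading any scaling factor. The best IPC-driven scheduler has the strictly larger ratio $4-3/F+1/F^2$ for $F>1$. We also determine both ratios for every fixed number of big cores. For $K$ core types with arbitrary known process-dependent speeds, the best deterministic ratio, in the worst case over platforms, is exactly $2K$.

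## 1. INTRODUCTION

A heterogeneous multicore (HEMC) system combines big and small cores that execute the same instruction set. The benefit of a big core varies between processes. It is measured by the scaling factor (SF), which is the small-core execution time divided by the big-core execution time. The IPC-driven approach [2] gives the big cores to the processes with the highest SFs.

Chen and Tsay [1] observed that minimizing the completion time of a workload also requires attention to execution times. They proposed an optimum scheduler that uses both quantities, and they measured an IPC-driven overhead of up to 34%. However, an SF can be estimated from a short sample, whereas an execution time is often unknown until the process ends. We therefore ask how large the advantage of the optimum can be, and how much of it a better use of SFs could recover.

Table 1 gives a first example, for one big core and 15 small cores. The optimum completion time is 1. Section 3.A shows that, for every deterministic scheduler that cannot tell these processes apart in advance, some labeling of them takes time more than 2.

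| | Long | Medium | Short |
|---|---|---|---|
| Number of processes | 1 | 2 | 1300 |
| Small-core time | 2 | 1 | 0.01 |
| SF | 2 | 2 | 2 |

Table 1: The short processes hide the medium ones, which in turn hide the long one.

Suppose that there are $B$ big cores and that all SFs lie in $[1,F]$, with $F>1$. We prove that the best deterministic ratio without execution times, in the worst case over the number of small cores, is exactly

$$\rho(B,F)=3-\frac1F+\frac{(F-1)^2}{F}\max_{k>B}\frac{(B-1)(k-B)}{(k-1)\,(k+(F-1)B)},$$

where $k$ ranges over integers. Its supremum over $B$ is $4-2/\sqrt F$. The lower bound allows the scheduler to know every SF. The matching upper bound holds for round robin, which knows none of them, even when the SFs differ between processes.

The corresponding value for IPC-driven scheduling is

$$\rho_{\rm IPC}(B,F)=3-\frac1F+\Bigl(1-\frac1B\Bigr)\Bigl(1-\frac1F\Bigr)^2 .$$

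It exceeds $\rho(B,F)$ whenever $B\ge2$. In this worst-case sense, knowing the SFs gains nothing, and giving strict priority to high SFs is harmful.

Section 2 reviews earlier work. Section 3 proves these results, the exact ratio $2K$ for $K$ core types, and a lower bound for randomized schedulers. Section 4 evaluates the formulas, and Section 5 concludes.

## 2. RELATED WORK

With known execution times, the problem is solvable by the linear program of Lawler and Labetoulle [3]. Chen and Tsay [1] treat the big-small case combinatorially and compare it with heuristics through an example and simulations.

Scheduling with unknown execution times is called *non-clairvoyant*. On $C$ identical cores, list scheduling has ratio $2-1/C$ [4]. Shmoys, Wein and Williamson [5] showed that this is optimal even with preemption. They also obtained $\Theta(\log C)$ for process-independent speeds and $O(\log N)$ for $N$ processes with process-dependent speeds. Theirs is the closest theoretical work. Our adversary and our geometrically sized core groups follow their method. Their bounds do not determine the constant for two core types, and we know of no previously stated lower bound above 2 for that case.

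The HeteroPrio algorithm serves a list sorted by SF from both ends. Beaumont, Eyraud-Dubois and Kumar [6] proved that its ratio is at most $2+\sqrt2$. Their model is non-preemptive, and execution times are used to decide restarts. Section 3.D uses the two-ended list and the associated area bound; see also the survey [7].

Lindermayr, Megow and Rapp [8] analyzed the same round-robin rule as ours, with unknown process-dependent speeds, for the sum of completion times. Jeang and Podolskii [9] obtained exact ratios for one fast and many slow machines when arrivals are unknown but execution times are revealed. Neither result determines the ratios studied here.

## 3. EXACT WORST-CASE RATIOS

There are $B\ge1$ big cores and $S\ge1$ small cores, with $C=B+S$. Processes $P_1,\dots,P_N$ are available at time zero. Process $P_j$ has *size* $W_j>0$, its small-core execution time. It runs at speed 1 on a small core and at speed $F_j\in[1,F]$ on a big core.

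Preemption and migration are free. As usual, we describe time slicing by *shares*. At each time, the big-core and small-core shares of a process sum to at most 1, and the total shares of the two types are at most $B$ and $S$. Allowing shares does not change the optimum [3]. We write $T$ for the time at which the last process finishes, and OPT for its minimum.

A *non-clairvoyant* scheduler knows the platform, $N$ and all SFs, and it observes completions. It learns $W_j$ only when $P_j$ finishes. Its *ratio* on a platform is the supremum of $T/\mathrm{OPT}$ over workloads.

Fix $F>1$ and put

$$f=F-1,\qquad f_j=F_j-1,\qquad \varphi=\frac fF,\qquad \gamma=\frac{f^2}{F}\max_{k>B}\frac{k-B}{(k-1)(k+fB)}.$$

The maximum exists because its terms are positive and tend to zero. In this notation,

$$\rho=2+\varphi+(B-1)\gamma,\qquad \rho_{\rm IPC}=2+\varphi+(B-1)\varphi^2/B.$$

We need three facts. First, $k-B\le k-1$ and $k+fB>FB$ give

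$$\gamma<\varphi^2/B\le\varphi. \tag{1}$$

Second, for every integer $n\ge1$,

$$\frac{1}{\min(1,B/n)+1/f}\le\varphi+(n-1)\gamma, \tag{2}$$

with equality when $n$ is a maximizing $k$. Indeed, the left side equals $\varphi$ for $n\le B$. For $n>B$ it equals

$$\frac{fn}{n+fB}=\varphi+\frac{f^2}{F}\cdot\frac{n-B}{n+fB}.$$

Third, put $x=B/k$. Since $(B-1)/(k-1)\le x$, the Cauchy–Schwarz inequality gives

$$\frac{(B-1)(k-B)}{(k-1)(k+fB)}\le\frac{x(1-x)}{1+fx}=\Bigl(\frac1x+\frac F{1-x}\Bigr)^{-1}\le\frac1{(1+\sqrt F)^2}.$$

Both inequalities become tight for $k=\lceil(1+\sqrt F)B\rceil$ as $B\to\infty$. Hence

$$\sup_B\rho(B,F)=2+\varphi+\Bigl(1-\frac1{\sqrt F}\Bigr)^2=4-\frac2{\sqrt F}. \tag{3}$$

We start with equal SFs, proceed to arbitrary SFs, and then allow more core types.

### A. An Adversary for Process-Independent Speeds

In this subsection each core has a speed that is the same for all processes. Let $R(n)$ be the sum of the $\min(n,C)$ largest speeds. Fix sizes $w_1\ge\dots\ge w_N>w_{N+1}=0$ and a deterministic non-clairvoyant scheduler.

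We attach the sizes to the processes during the run. Whenever an unfinished process has received work equal to the smallest unused size, we give it that size and declare it finished. Simultaneous events are handled one at a time. The scheduler repeats the same run on the resulting fixed workload, because it observes the same completions. If the procedure stalls forever, then $T=\infty$ for any assignment of the remaining sizes.

When the number of unfinished processes drops to $n$, they have sizes $w_1,\dots,w_n$, and each has received at most $w_{n+1}$ work. The remaining work is then at least

$$D_n=\sum_{i\le n}(w_i-w_{n+1}).$$

Thus, whenever the remaining work is below $D_n$, at most $n$ processes are unfinished, and work is done at rate at most $R(n)$. The remaining work must fall from $D_N$ to $D_0=0$, and $D_n-D_{n-1}=n(w_n-w_{n+1})$. Adding the times needed to cross these intervals proves the following.

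**Lemma 1.** *With process-independent speeds, for every deterministic non-clairvoyant scheduler the sizes can be assigned so that*

$$T\ge\sum_{n=1}^N\frac{n\,(w_n-w_{n+1})}{R(n)}. \tag{4}$$

For Table 1, this gives $1/2+2.97/4+13.03/17>2$.

### B. A Lower Bound for Every Deterministic Scheduler

Let $k$ attain the maximum defining $\gamma$. Put $\theta=(B-1)/(k-1)$ and $M=\lceil\sqrt C\rceil$, and take $S$ large enough that $k<M<C$. Give every process SF $F$, and use the sizes in Table 2.

| Number | Size | Allocation that finishes at time 1 |
|---|---|---|
| $1$ | $F$ | one big core |
| $k-1$ | $1+f\theta$ | big share $\theta$ and small share $1-\theta$ each |
| $M-k$ | $1$ | one small core each |
| $M(C-M)$ | $1/M$ | $M$ processes per small core |

Table 2: The lower-bound workload.

This allocation uses $1+(k-1)\theta=B$ big cores and $(k-B)+(M-k)+(C-M)=S$ small cores. Therefore $\mathrm{OPT}\le1$.

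The terms $n=1,k,M,N$ of (4) give

$$T\ge\varphi(1-\theta)+\theta\,\frac{fk}{k+fB}+\frac{M-1}{M+fB}+\frac{C-M}{C+fB}.$$

By the equality case of (2), the first two terms sum to $\varphi+(B-1)\gamma$. Each of the last two tends to 1 as $S\to\infty$. This proves the lower bound.

**Theorem 2.** *For every $B$, $F>1$ and $\varepsilon>0$, and all sufficiently large $S$, every deterministic non-clairvoyant scheduler has ratio at least $\rho(B,F)-\varepsilon$.*

### C. Round Robin with Arbitrary Scaling Factors

We now match this bound. Let $n=n(t)$ be the number of unfinished processes, and put

$$u=\min(1,B/n),\qquad v=\min(1,C/n).$$

Round robin gives every unfinished process big share $u$ and small share $v-u$. Let $U(t)$ and $V(t)$ be the integrals of $u$ and $v$ over $[0,t]$. An unfinished process $P_j$ has received work $V+f_jU$.

Scale time so that $\mathrm{OPT}=1$. Suppose an optimum schedule runs $P_j$ for total time $c_j$, of which $a_j$ is on big cores. Then

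$$W_j=c_j+f_ja_j,\qquad 0\le a_j\le c_j\le1,\qquad \sum_ja_j\le B,\qquad\sum_jc_j\le C. \tag{5}$$

Call $P_j$ *late* at time $t$ if it is unfinished and $V(t)\ge c_j$. Its late times form an interval $L_j$, possibly empty. A late process satisfies $f_jU+(V-c_j)<f_ja_j$. This forces $f_j>0$, and since $f_j\le f$,

$$0\le U(t)+\frac{V(t)-c_j}{f}<a_j\qquad(t\in L_j). \tag{6}$$

The middle expression grows at the same rate for all processes. Define the corresponding measure on time by $d\mu=(u+v/f)\,dt$. Then (6) gives

$$\mu(L_j)\le a_j. \tag{7}$$

Round robin can be slow both while all cores are busy and near the end of the run. We charge both delays to the single budget (7).

Let $P_1$ finish last, and let $t_1$ be the first time at which $n<C$. Before $t_1$ we have $U=(B/C)V$. If $V(t)\ge1$ at some $t<t_1$, at least $C$ processes would be late. By (6), each would have $a_j>B/C$, contradicting (5). Hence $V(t_1)\le1$. Put

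$$t_2=t_1+1-V(t_1)\ge t_1,\qquad x_j=\mu\bigl(L_j\cap[0,t_1)\bigr).$$

*Bounding $t_2$.* Divide each instant $dt$ before $t_1$ equally among the unfinished processes. Each is charged

$$\frac{dt}{n}=\frac{dV}{C}=\frac{f}{C+fB}\,d\mu.$$

The total charge to $P_1$ is $V(t_1)/C\le V(t_1)$. Any other $P_j$ is charged at most $c_j/C$ before it becomes late, and $fx_j/(C+fB)$ afterward. The charges sum to $t_1$, so (5) gives

$$t_2\le2+\frac{f}{C+fB}\sum_{j\ne1}x_j. \tag{8}$$

We have $\sum_jx_j\le B$ and $fB/(C+fB)\le\varphi$. Thus, if $T\le t_2$, then $T\le2+\varphi\le\rho$. Assume from now on that $T>t_2$.

Inequality (2) with $n=C$ implies $f/(C+fB)\le\varphi/C+\gamma$. Substituting in (8),

$$t_2\le2+\varphi\,\frac BC+\gamma\sum_{j\ne1}x_j. \tag{9}$$

*Bounding $T-t_2$.* After $t_1$ we have $v=1$, so $V(t_2)=1$. Every unfinished process is therefore late during $[t_2,T)$. Put $y_j=\mu(L_j\cap[t_2,T))$. By (7), $x_j+y_j\le a_j$.

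Moreover, $u\ge(B/C)v$ at all times, so $U(t_2)\ge B/C$. For $j=1$, the middle expression in (6) is thus already at least $B/C$ at time $t_2$. It follows that $y_1\le a_1-B/C$.

On $[t_2,T)$, inequality (2) says that $dt\le(\varphi+(n-1)\gamma)\,d\mu$. Here $n-1$ counts the late processes other than $P_1$. Integration gives

$$T-t_2\le\varphi\Bigl(a_1-\frac BC\Bigr)+\gamma\sum_{j\ne1}y_j. \tag{10}$$

When (9) and (10) are added, the terms $\varphi B/C$ cancel. Using (1) and $a_1\le1$, we obtain

$$T\le2+\varphi a_1+\gamma(B-a_1)\le2+\varphi+(B-1)\gamma.$$

With Theorem 2 and (3), this proves the main result.

**Theorem 3.** *For all $B$ and $S$, and arbitrary SFs in $[1,F]$, round robin has ratio at most $\rho(B,F)$. The best deterministic non-clairvoyant ratio therefore has supremum exactly $\rho(B,F)$ over $S$, and exactly $4-2/\sqrt F$ over $B$ and $S$.*

Finite time slices cost only an additive term. In each round of length $\delta$, rotate the processes that were unfinished at its start through the fastest cores. At round boundaries, this agrees with round robin on a workload in which each process is padded to the end of its last round. Each padding needs at most $\delta$ big-core time. Hence $T\le\rho\cdot(\mathrm{OPT}+N\delta)$.

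### D. IPC-Driven Scheduling

Rank the processes by decreasing SF, breaking ties in a fixed order. Call a deterministic non-clairvoyant scheduler *IPC-driven* if it always keeps the $\min(B,n)$ highest-ranked unfinished processes on big cores. This formalizes the rule described in [1] and leaves the use of small cores open. The *two-ended* version gives the small cores to the $S$ lowest-ranked of the other unfinished processes, or to all of them if there are fewer.

*A lower bound for every version.* Fix an integer $r\ge1$. Put $h=1/(r+f)$ and $M=(r+1)B+1$, and take $C>M$. Start with $M+C(C-M)$ processes of SF $F$. Declare each process finished when it has received work $1/C$, until only $M$ remain. This happens at a time

$$t_0\ge\frac{C-M}{C+fB},$$

and each survivor has then received at most $1/C$ work.

In rank order, divide the survivors into groups $G_1,\dots,G_{r+1}$ of $B$ processes each, followed by one last process. Set the remaining work to

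- $(i+f)h\le1$ for each member of $G_i$, where $i\le r$;
- $1+f(B-1)/B$ for each member of $G_{r+1}$;
- $F$ for the last process.

These amounts and the short processes can all be completed in time 1. The last process takes a big core, and $G_{r+1}$ shares $B-1$ big cores and one small core. The other survivors take one small core each, and the short processes fill the remaining $C-M$ small cores. Including the survivors' earlier work, $\mathrm{OPT}\le1+1/C$.

Now measure the scheduler's time from $t_0$. For $i\le r$, no member of $G_i$ finishes before $ih$. Indeed, by induction it cannot use a big core before $(i-1)h$, and its remaining work is $(i-1)h+Fh$. Since $rh\le1$, no member of $G_{r+1}$ finishes before

$$s=rh+\varphi(B-1)/B\le 1+\varphi\le F.$$

The last process cannot use a big core before $s$, so

$$T\ge t_0+s+(F-s)/F=t_0+1+\varphi s.$$

Letting $S\to\infty$ and then $r\to\infty$ gives $\rho_{\rm IPC}$. Ties are not essential. Distinct SFs in $[F-\eta,F]$ preserve the bound on $T$ and increase the bound on OPT by a factor of at most $F/(F-\eta)$.

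*An upper bound for the two-ended version.* Let $\mathrm{OPT}=1$, use (5), and let $P_1$ finish last. For $\lambda\ge1$, give each unit of work of $P_j$ the *value* $\min(1,\lambda/F_j)$. A big core produces value at rate at most $\lambda$, with equality if $F_j\ge\lambda$. A small core produces value at rate at most 1, with equality if $F_j\le\lambda$. The optimum schedule therefore shows that

$$\text{the total value of the workload is at most }\lambda B+S. \tag{11}$$

Let $t_1$ again be the first time at which $n<C$. If $t_1>0$, choose $\lambda$ as the SF of the $B$-th ranked unfinished process just before $t_1$. Throughout $[0,t_1)$, all big cores run SFs at least $\lambda$, and all small cores run SFs at most $\lambda$. Thus (11) gives $t_1\le1$.

After $t_1$, every unfinished process runs at speed at least 1. At time $t_1+1$, the remaining work of $P_j$ is therefore at most $f_ja_j$. This can occupy a big core for time at most $\varphi a_j$.

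Suppose $T>t_1+1$, and let $\tau$ be the time that $P_1$ spends on small cores after $t_1+1$. During that time all big cores run other processes, so $B\tau\le\varphi(B-a_1)$. Hence

$$T-t_1-1\le\tau+\frac{f_1a_1-\tau}{F_1}\le\varphi(a_1+\tau)\le\varphi+\varphi^2\Bigl(1-\frac1B\Bigr),$$

and $T\le\rho_{\rm IPC}$.

*Platforms with few small cores.* Suppose that $\varphi S\le B$, and choose $\lambda=F_1$ instead. Let $A(t)$ be the rate of value production divided by $\lambda B+S$. Let $p(t)$ be the speed of $P_1$ divided by $\lambda$. Both integrate to at most 1. There are three cases.

1. If $P_1$ waits, higher-ranked processes fill the big cores and lower-ranked ones fill the small cores. Then $A=1$.
2. If $P_1$ is on a big core, then $p=1$ and $A\ge\lambda/(\lambda B+S)\ge1/C$.
3. If $P_1$ is on a small core, then $p=1/\lambda$. Since $(1-1/\lambda)S\le B$,
$$A\ge\frac{\lambda B+1}{\lambda B+S}\ge1-\frac1\lambda+\frac1{\lambda C}.$$

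In each case $A+(1-1/C)p\ge1$, so $T\le2-1/C$. This matches the identical-core bound of [5]. That bound also follows from (4): take all SFs equal to 1, one size 1, and $q(C-1)$ sizes $1/q$, and let $q\to\infty$.

We collect these conclusions.

**Theorem 4.** *Let all SFs lie in $[1,F]$. Every IPC-driven scheduler has ratio at least $\rho_{\rm IPC}(B,F)-o(1)$ as $S\to\infty$. The two-ended version has ratio at most $\rho_{\rm IPC}(B,F)$ for every $S$. If $(1-1/F)S\le B$, its ratio is exactly $2-1/C$, which is optimal among deterministic non-clairvoyant schedulers.*

By (1), $\rho_{\rm IPC}>\rho$ for every $B\ge2$.

### E. Extension to $K$ Core Types

Now suppose there are $m_1\le\dots\le m_K$ cores of $K$ types, and $P_j$ has a known speed $s_{ij}>0$ on type $i$. The processes need not agree on which type is fastest.

*Upper bound.* When $n$ processes remain, each type $i$ offers every process a share $\min(1,m_i/n)$. Each process accepts the one offer that gives it the highest speed. This is feasible, because the offers of type $i$ total at most $m_i$.

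Let $\mathrm{OPT}=1$, and suppose an optimum schedule runs $P_j$ on type $i$ for time $a_{ij}$. For the analysis, divide the work of $P_j$ into consecutive *stages* $K,K-1,\dots,1$, where stage $i$ has size $s_{ij}a_{ij}$. The accepted offer is at least as good as that of type $i$, so

$$\int_{P_j\text{ in stage }i}\min(1,m_i/n)\,dt\le a_{ij}. \tag{12}$$

Let $i(t)$ be the largest stage index among unfinished processes. First consider the times with $m_{i(t)}\le n$. Every current stage $i$ then has $m_i\le n$. Charging $dt/n$ to each unfinished process and using (12) bounds the total length of these times by $\sum_{i,j}a_{ij}/m_i\le K$.

Next fix $i$, and consider the times with $i(t)=i$ and $m_i>n$. The last process to leave stage $i$ is in stage $i$ at all these times, since it has not left that stage and cannot be in a higher one. By (12), these times have total length at most 1. Summing over $i$ gives $T\le2K$.

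*Lower bound.* For a large integer $z$, give type $i$ a total of $m_i=z^{4i}$ cores of process-independent speed $s_i=z^{-2i}$. For each $i$, create $m_i/z$ processes of size $s_i$ and $(z-1)m_i$ processes of size $s_i/z$. They fit on type $i$ in time 1.

There are $2K$ distinct sizes, each $z$ times the next. With $K$ fixed and $z\to\infty$, they contribute to (4) as follows.

- The number of sizes at least $s_i$ is $n\sim z^{4i-1}$. Here $w_n-w_{n+1}\sim z^{-2i}$ and $R(n)\le\sum_{l<i}m_ls_l+ns_i\sim z^{2i-1}$.
- The number of sizes at least $s_i/z$ is $n\sim z^{4i+1}$. Here $w_n-w_{n+1}\sim z^{-2i-1}$ and $R(n)\le\sum_{l\le i}m_ls_l+ns_i/z^2\sim z^{2i}$.

Each of these $2K$ terms is at least $1-o(1)$, so the bounds meet.

**Theorem 5.** *For $K$ core types with arbitrary known positive speeds, the best deterministic non-clairvoyant ratio has supremum exactly $2K$ over platforms.*

### F. Randomized Schedulers

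We return to two types and show that randomization cannot restore a ratio of 2. Fix $\delta\in(0,1/2)$. For a large integer $z$, take $B=2z$, $S=z^3+2z^2$ and $N=z^4$, with all SFs equal to $F$.

Independently, each process is *heavy* with probability $z^{-2}$ and otherwise has size $1/z$. A heavy process has size $F$ with probability $1/z$ and size 1 otherwise. With probability $1-o(1)$, at most $2z^2$ processes are heavy and at most $2z$ have size $F$. In that case $\mathrm{OPT}\le1$.

Fix the scheduler's random choices. Its history reveals only the sizes of finished processes and the fact that each other size exceeds the work received. Sizes therefore remain independent when we condition on that history.

By time $1-\delta$, at most $(1-\delta+o(1))z^3$ work has been done. The set $X$ of processes that have received less than $1/z$ thus has at least $\delta z^4/2$ members. Their sizes still have the original distribution. With probability $1-o(1)$, at least $\delta z^2/4$ of them are heavy.

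To reach work 1 by time $2-2\delta$, a member of $X$ needs at least $(\delta-1/z)/f$ further big-core time. Only $O(z)$ members can receive this much. Hence, with probability $1-o(1)$, at least $\delta z^2/8$ heavy processes have received less than 1 at time $2-2\delta$.

Conditioned on the history and on the set of heavy processes, each of these independently has size $F$ with probability $1/z$. With probability $1-o(1)$ one of them does, and it needs at least $\varphi$ further time. Thus the expectation of $T/\mathrm{OPT}$ is at least $2-2\delta+\varphi-o(1)$. Averaging over the scheduler's choices and selecting a worst workload proves the following.

**Theorem 6.** *For every $F>1$ and $\varepsilon>0$, there is a platform on which every randomized non-clairvoyant scheduler has a fixed workload, with all SFs equal to $F$, such that $\mathbb E[T]\ge(3-1/F-\varepsilon)\,\mathrm{OPT}$.*

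## 4. NUMERICAL RESULTS

The largest SF measured in [1] is 2.5. Table 3 evaluates our formulas at that value.

| Big cores $B$ | 1 | 2 | 4 | 8 | $\to\infty$ |
|---|---|---|---|---|---|
| Best deterministic non-clairvoyant | 2.600 | 2.686 | 2.713 | 2.724 | 2.735 |
| Best IPC-driven | 2.600 | 2.780 | 2.870 | 2.915 | 2.960 |

Table 3: Ratios to the optimum for $F=2.5$, in the worst case over $S$.

With SFs at most 2.5, the IPC-driven overhead can thus approach 196%, compared with the measured 34%. The two-ended version never exceeds that figure. The best deterministic non-clairvoyant scheduler lowers it only to about 174%.

Our extremal examples have many more small cores than big cores, and SFs can still help on a fixed platform. For $B=S=1$, the two-ended scheduler has ratio $3/2$ by Theorem 4. Now take one process of size 1 and SF 1, together with many equal processes of SF $F$ and total size $F$. The optimum is 1, while the round-robin time tends to $1+F/(F+1)>3/2$.

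## 5. CONCLUSIONS AND FUTURE WORK

For deterministic schedulers in the model of [1], knowing execution times is worth a factor of exactly $4-2/\sqrt F$ in the worst case over platforms. Round robin attains this factor without using SFs, and IPC-driven scheduling does not attain it. With $K$ arbitrary core types the factor is $2K$.

Two questions remain open. We have not determined the best deterministic ratio on each fixed platform with $(1-1/F)S>B$. For randomized schedulers, we have shown only that the worst case over platforms lies between $3-1/F$ and $4-2/\sqrt F$.
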